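# Sparse Arrays Attain the Shannon Limit of Gridless SAR Tomography for Random Scenes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a tomographic synthetic aperture radar (SAR) grows with its number of channels. This paper determines how many array elements are needed to locate $K$ overlaid scatterers to within a fraction $1/N$ of the scene extent. The elevations are continuous, independent and uniform, the noise is white Gaussian, $K$ and the noise level are known, and the baselines may be placed freely. The main result assumes comparable scatterer strengths, constant-order total signal-to-noise ratio (SNR), a fixed number of snapshots, $K\to\infty$ and $K=N^{o(1)}$. In this regime we find the exact leading constant and attain it with a polynomial-time algorithm. For equally strong coherent scatterers of total SNR $\rho$, the answer is $(1+o(1))K\log N/\log(1+\rho)$ elements, and no linear sensors with responses of modulus at most one can do better. For fixed $K$ and $N\to\infty$ we prove a different sharp threshold at every SNR, also attained in polynomial time. For a fixed number of elements and random reflectivities with at most $K/2$ snapshots, we determine the high-SNR tradeoff to within one element.

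**Index Terms:** SAR tomography (TomoSAR), sparse array, gridless compressed sensing, multiple measurement vectors (MMV), sparse Fourier transform, channel capacity.

## I. Introduction

SAR tomography separates scatterers that share an azimuth-range pixel by estimating a line spectrum across baselines. A small platform carries few antennas, so each one must be used well. Gao et al. [1] combine a sparse array, snapshots extracted from redundant pulses, and atomic norm soft thresholding. Following [2], they judge a method by its probability of detection on random scenes. Their work raises a question that does not depend on the algorithm: given the layover, SNR and snapshots, how many elements does reliable imaging require?

Existing theory gives orders of magnitude. Atomic norm minimization recovers separated frequencies from a number of random samples that is linear in $K$ up to logarithms [3], [4]. Sparse Fourier algorithms reach $O(K\log N)$ samples on a grid [5], and have been extended to continuous frequencies and to higher dimensions [6]–[8]. These guarantees contain unspecified constants or additional logarithms. Sharp super-resolution exponents are also known [9], [10], but they concern a fully sampled aperture.

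Exact constants are known when the sensing matrix has independent entries. Jin, Kim and Rao [11] interpreted support recovery as communication over a multiple-access channel, and [12] treats MMV data. See also [13], [14]. These results use exhaustive decoders, and their proofs do not apply to arrays. An array element has one design parameter, its position, which fixes its response to every elevation. Spatial coupling gives efficient optimal schemes for freely designed matrices [15], and has been tested on windowed Fourier measurements [16]. To our knowledge, it was not known whether plain Fourier samples can reach the Shannon limit, even with unlimited computation.

The contributions are as follows. All concern independent uniform elevations.

1) For $K\to\infty$ with $K=N^{o(1)}$, comparable strengths and constant-order total SNR, we construct an array and a polynomial-time estimator that reach the limit for arbitrary unit-gain linear sensors (Theorem 1).
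2) For fixed $K$, we find the exact threshold at every SNR. It is expressed through subgroups of a torus, and the converse covers every array (Theorem 2).
3) For a fixed number of elements and at most $K/2$ random snapshots, we bound the high-SNR accuracy from both sides. The orders agree in many cases, including coherent double scatterers (Theorem 3).

The central observation is that beamforming with successive cancellation suffices for Theorem 1. We build the array from short uniform subarrays that slightly oversample the scene. A trace identity then shows that, among any scatterers not yet cancelled, at least one can be decoded on its own (Lemma 2).

Several ingredients have precedents. Linear filtering with cancellation is a standard multiple-access receiver [17], and staggered cancellation appears in [18]. The proof of Lemma 2 is related to the translation argument for spatially coupled systems [15], [19]. Reading a phase digit by digit goes back at least to [20], and exhaustive decoding of short blocks to [21]. Subgroup constraints are familiar from group codes and linear codes [22], [23]. Theorem 3 uses forward-backward linear prediction [24] and a minimum-distance argument like that of [25].

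Section II gives the model and the theorems. Section III describes the array and the estimator, and Section IV proves their guarantees. Section V concludes. The converse bounds are derived in the Appendix.

*Notations.* We write $e(x)=\exp(2\pi ix)$, $\mathbb T=\mathbb R/\mathbb Z$ and $[K]=\{1,\dots,K\}$. Logarithms are natural. The symbols $\otimes$ and $\preceq$ denote the Kronecker product and the semidefinite order. The notations $O_P$ and $o_P$ refer to bounds in probability. Running time counts arithmetic operations, including evaluations of $e(\cdot)$.

## II. Preliminaries

### A. TomoSAR Imaging

Scale the elevation extent to $[0,1)$. An array consists of $M$ real baselines $x_m$, normalized so that the aperture $\max x_m-\min x_m$ equals the number of Rayleigh cells in the scene. With $L$ snapshots, element $m$ records

$$
\mathbf y_m=\sum_{k=1}^K e(x_mt_k)\boldsymbol\gamma_k+\sigma\mathbf w_m\in\mathbb C^L. \tag{1}
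$$

The $\mathbf w_m$ are independent $\mathcal{CN}(0,\mathbf I)$ vectors. The elevations $t_k$ are independent and uniform on $[0,1)$. The reflectivities $\boldsymbol\Gamma=(\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_K)$ are unknown, while $K$ and $\sigma$ are known. The probability of detection is

$$
P_D=\mathbb P\Big(\min_{\pi}\max_k|\hat t_{\pi(k)}-t_k|\le 1/N\Big),
$$

where $\pi$ ranges over permutations.

The array is chosen before any data are seen. For a randomized design, $P_D$ includes the design randomness. By averaging, some deterministic array does equally well for any given $\boldsymbol\Gamma$ or any given prior on $\boldsymbol\Gamma$.

### B. Information Rates

For $S\subseteq[K]$, define

$$
\boldsymbol\Sigma_S=\sigma^{-2}\sum_{k\in S}\boldsymbol\gamma_k\boldsymbol\gamma_k^H,
\qquad
C_{\rm Sh}=\min_{S\ne\emptyset}\frac{\log\det(\mathbf I+\boldsymbol\Sigma_S)}{|S|}. \tag{2}
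$$

This is the largest common rate of the Gaussian multiple-access channel with gains $\boldsymbol\gamma_k$. It is the complex version of the constant in [12].

A second rate reflects the Fourier structure. For $\theta\in\mathbb T^K$, let $p(\mathbf y|\theta)$ be the density of $\sum_ke(\theta_k)\boldsymbol\gamma_k+\sigma\mathbf w$. For a closed subgroup $G\subseteq\mathbb T^K$ with Haar probability measure $d\xi$, put

$$
p_G(\mathbf y|\theta)=\int_Gp(\mathbf y|\theta+\xi)\,d\xi,
\qquad
i_G(\theta,\mathbf y)=\log\frac{p(\mathbf y|\theta)}{p_G(\mathbf y|\theta)}.
$$

With $\theta$ uniform, let $I_G=\mathbb E\,i_G(\theta,\mathbf y)$. This is the mutual information between $\theta$ and $\mathbf y$ given $\theta\bmod G$. Define

$$
C_{\rm Ar}=\inf_{\dim G\ge1}\frac{I_G}{\dim G}. \tag{3}
$$

If all $\boldsymbol\gamma_k\ne0$, then $C_{\rm Ar}>0$. Indeed, the noiseless response is bounded, and its expected variance given $\theta\bmod G$ is at least $\min_k\|\boldsymbol\gamma_k\|^2$. Compactness of the set of input laws then bounds $I_G$ away from zero.

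### C. Main Results

**Theorem 1 (many scatterers).** Fix $L$, $B\ge1$ and $\varepsilon\in(0,1)$. Consider a sequence of problems with $K\to\infty$, $\log K=o(\log N)$ and

$$
B^{-1}\le K\|\boldsymbol\gamma_k\|^2/\sigma^2\le B\quad\text{for all }k. \tag{4}
$$

(a) If $M\ge(1+\varepsilon)\log N/C_{\rm Sh}$, a randomized array and an estimator, neither of which uses $\boldsymbol\Gamma$, achieve $P_D\to1$ in time polynomial in $M$.

(b) If $M\le(1-\varepsilon)\log N/C_{\rm Sh}$, then $\limsup P_D\le1-\varepsilon$ for all arrays and estimators. This holds even if $\boldsymbol\Gamma$ is known and the responses $e(x_mt)$ are replaced by arbitrary measurable functions of modulus at most one.

**Theorem 2 (fixed layover).** Fix $K$, $L$, $\sigma>0$, nonzero vectors $\boldsymbol\gamma_k$ and $\varepsilon\in(0,1)$. Let $N\to\infty$.

(a) If $M\ge(1+\varepsilon)\log N/C_{\rm Ar}$, a randomized array and an estimator achieve $P_D\to1$ in time polynomial in $M$. They depend on $\boldsymbol\Gamma$ only through two scalar design constants.

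(b) If $M\le(1-\varepsilon)\log N/C_{\rm Ar}$, then $P_D\to0$ for all arrays and estimators, even if $\boldsymbol\Gamma$ is known.

In both theorems the constructed aperture is $N^{1+o(1)}$. The degree of the polynomial running time depends on $\varepsilon$ and the other fixed parameters.

**Theorem 3 (few channels).** Fix $K$ and $L$ with $2L\le K$, and put $q=\lceil K/(2L)\rceil$. Fix $M\ge K+q$ and $p_0\in(0,1)$. Let $\boldsymbol\Gamma$ be independent of the elevations, with a fixed density on $\mathbb C^{L\times K}$. Let $N_*(\sigma)$ be the supremum of those $N$ for which some array and estimator give $P_D\ge p_0$. There are constants $c,C>0$ such that, for all small $\sigma$,

$$
c\,\sigma^{-1-2L(M-K-q)/K}\le N_*(\sigma)\le C\,\sigma^{-2L(M-K)/K}. \tag{5}
$$

The two exponents agree when $2L$ divides $K$. In every case, the lower bound for $M+1$ elements grows faster than the upper bound for $M$.

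### D. The Role of Snapshots

Suppose that the strengths are equal and $\boldsymbol\Sigma_{[K]}$ has $r$ nonzero eigenvalues, each equal to $\rho/r$. Every $\boldsymbol\Sigma_S$ then has eigenvalues in $[0,\rho/r]$ and trace $\rho|S|/K$. Concavity of the logarithm shows that $S=[K]$ attains the minimum in (2). The threshold in Theorem 1 becomes

$$
M\sim\frac{K\log N}{r\log(1+\rho/r)}. \tag{6}
$$

Snapshots therefore enter through their rank and total SNR. In the idealized form of the extraction in [1], the $L$ snapshots share their reflectivities and each has $L$ times the original noise variance. Then $r=1$ and $\rho$ is unchanged, so extraction does not move the limit. It can still change the behavior of a particular algorithm.

## III. Proposed Framework

Until Section IV-C we normalize $\sigma=1$.

### A. Array Construction

Choose a prime $P$ and put $J=\lceil\log N/\log P\rceil$ and $X=P^J$. Let $v_j\in[0,1)^K$ be the fractional part of $P^jt$. Then

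$$
v_j=(g_j+v_{j+1})/P,\qquad g_j\in\{0,\dots,P-1\}^K. \tag{7}
$$

Here $v_0=t$, and $u=v_J$ is uniform on $[0,1)^K$. The estimator first finds $u$ and then reads the digits $g_{J-1},\dots,g_0$. If all digits are correct, its error is $(\hat u-u)/X$, which is at most $1/N$ in each coordinate. The continuous part of each elevation is carried by $u$, so there is no grid mismatch.

The array has two parts. All random choices are independent.

- The *pilot* consists of $M_0$ baselines $\mu+\mu'X$, each with $(\mu,\mu')$ uniform on $\{0,\dots,n-1\}^2$.
- *Block* $j$, for $0\le j<J$, consists of $b$ subarrays. Subarray $i$ has the $T$ baselines
$$
c_iP^j+\nu_iX+m(1-\eta),\qquad 0\le m<T,
$$
where $c_i$ is uniform on $\{0,\dots,P-1\}$ and $\nu_i$ is uniform on $\{0,\dots,D-1\}$.

The parameters are specified in Section IV. Put $\mathbf a(\omega)=T^{-1/2}(e(m\omega))_{m=0}^{T-1}$ and $\omega_k=(1-\eta)t_k$. The stacked output of subarray $i$ in block $j$ is

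$$
\mathbf Y_i=\sum_ke(\theta_{ik})\boldsymbol\beta_k+\mathbf w_i,
\qquad
\theta_i=c_iv_j+\nu_iu,
\qquad
\boldsymbol\beta_k=\sqrt T\,\boldsymbol\gamma_k\otimes\mathbf a(\omega_k), \tag{8}
$$

with white noise $\mathbf w_i\in\mathbb C^{LT}$. The $\omega_k$ avoid an arc of length $\eta$. This empty arc is essential in Lemma 2.

### B. Pilot Estimation

**Lemma 1.** Assume (4), $n\to\infty$, $n\ge K^{16}$ and $M_0/(K\log n)\to\infty$. In time polynomial in $n$ and $M_0$, the pilot yields estimates that satisfy, after relabeling,

$$
\max_k\Big(n|\hat t_k-t_k|+n|\hat u_k-u_k|+\sqrt K\|\hat{\boldsymbol\gamma}_k-\boldsymbol\gamma_k\|\Big)=o_P(1). \tag{9}
$$

*Proof.* With probability tending to one, the $u_k$ are at least $n^{-1/4}$ apart on $\mathbb T$, and all $t_k,u_k$ are at least $n^{-1/4}$ from the integers. Condition on such a scene.

Let $\mathbf F(\tau,v)$ be the average of $\mathbf y\,e(-\mu\tau-\mu'v)$ over the pilot. Its mean is

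$$
\sum_k\boldsymbol\gamma_k\Delta_n(t_k-\tau)\Delta_n(u_k-v),
\qquad
\Delta_n(x)=\frac1n\sum_{\mu=0}^{n-1}e(\mu x).
$$

The signal part of each summand is bounded by $\sqrt{BK}$ and has second moment $O(1)$. Evaluate $\mathbf F$ on a grid of spacing $n^{-2}$. Bernstein's inequality and a Gaussian tail bound show that its largest deviation from the mean is

$$
O_P\Big(\sqrt{\log n/M_0}+\sqrt K\log n/M_0\Big)=o_P(K^{-1/2}).
$$

All terms other than the one with $u_k$ nearest to $v$ contribute $O(\sqrt K\,n^{-3/4})=o(K^{-1/2})$ to the mean.

Select the grid point $(\tau,v)$ maximizing $\|\mathbf F\|$. Delete all points whose second coordinate is within $n^{-1/2}$ of $v$, and repeat until $K$ points have been selected. Each undetected scatterer retains a grid point with $\|\mathbf F\|=(1+o(1))\|\boldsymbol\gamma_k\|$. By (4), the selected point is therefore within $O(1/n)$ of some $(t_k,u_k)$. That scatterer is new because of the deletions.

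Maximality gives $|\Delta_n(t_k-\tau)\Delta_n(u_k-v)|\ge1-o(1)$. Both coordinate errors are thus $o(1/n)$, and $\hat{\boldsymbol\gamma}_k=\mathbf F(\tau,v)$ satisfies (9). ∎

For a candidate digit $g$ of scatterer $k$ in block $j$, the estimator uses the phase

$$
\hat\theta_{ik}(g)=c_i(g+\hat v_{j+1,k})/P+\nu_i\hat u_k,
$$

where $\hat v_{j+1}$ is obtained from $\hat u$ and the earlier digits through (7). If those digits are correct, then

$$
\big|\hat\theta_{ik}(g_{jk}+h)-\theta_{ik}-c_ih/P\big|\le D|\hat u_k-u_k|. \tag{10}
$$

### C. Choosing the Cancellation Order

Form $\hat{\boldsymbol\beta}_k$ from the pilot estimates. For a set $U$ of scatterers not yet cancelled, define

$$
\mathbf W_U=\mathbf I+\sum_{l\in U}\hat{\boldsymbol\beta}_l\hat{\boldsymbol\beta}_l^H,
\qquad
s_k(U)=\hat{\boldsymbol\beta}_k^H\mathbf W_U^{-1}\hat{\boldsymbol\beta}_k.
$$

The number $s_k(U)$ measures the signal-to-interference ratio of scatterer $k$ after beamforming. Condition (4) and the inequality $\det(\mathbf I+\boldsymbol\Sigma)\ge1+\operatorname{tr}\boldsymbol\Sigma$ give

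$$
\log(1+1/B)\le KC_{\rm Sh}\le B. \tag{11}
$$

**Lemma 2.** Assume (4), (9) and $K\to\infty$, with $L$ fixed. For each small $\eta>0$ there is a constant $T=T(\eta,B)$ such that, with probability tending to one,

$$
\max_{k\in U}s_k(U)\ge(1-O(\eta))\,TC_{\rm Sh}
\quad\text{for every nonempty }U\subseteq[K].
$$

The constant in $O(\eta)$ depends only on $B$.

*Proof.*

*Step 1: bounding the interference.* Partition the ball of radius $\sqrt B$ in $\mathbb C^L$ into finitely many cells of diameter at most $\eta$. Group the scatterers into classes $\alpha\subseteq[K]$ according to the cell containing $\sqrt K\boldsymbol\gamma_k$. Put $\boldsymbol\Pi(\omega)=\mathbf a(\omega)\mathbf a(\omega)^H$. Uniformly in $\alpha$ and $z\in[0,1-\eta]$,

$$
\sum_{k\in\alpha:\ \omega_k\ge z}\hat{\boldsymbol\beta}_k\hat{\boldsymbol\beta}_k^H
=\frac{T}{1-\eta}\boldsymbol\Sigma_\alpha\otimes\int_z^{1-\eta}\boldsymbol\Pi(\omega)\,d\omega+o_P(1). \tag{12}
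$$

To see this, first remove the hats using (9). For fixed $z$, the summands are then independent and of size $O(1/K)$, so Chebyshev's inequality applies. Uniformity follows because the sum is monotone in $z$ and its mean is Lipschitz.

Work on an event where the errors in (9) and (12) tend to zero, and fix $U$. Retain only the classes that meet $U$, and let $S$ be their union. Let $z_\alpha$ be the smallest $\omega_k$ with $k\in U\cap\alpha$. Define a matrix function on $\mathbb T$ by

$$
\boldsymbol\Phi(\omega)=
\begin{cases}
\sum_\alpha\boldsymbol\Sigma_\alpha\mathbf 1\{\omega\ge z_\alpha\},&0\le\omega\le1-\eta,\\[2pt]
\eta^{-1}(1-\omega)\boldsymbol\Sigma_S,&1-\eta<\omega<1.
\end{cases}
$$

It rises in jumps and returns to zero along a ramp in the empty arc. Put

$$
\mathbf A=T\int_{\mathbb T}\boldsymbol\Phi(\omega)\otimes\boldsymbol\Pi(\omega)\,d\omega,
\qquad
\mathbf R=(\mathbf I+\mathbf A)^{-1}.
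$$

By (12),

$$
\mathbf W_U^{-1}\succeq(1-O(\eta))\mathbf R. \tag{13}
$$

*Step 2: a trace identity.* Replacing $\boldsymbol\Pi(\omega)$ by $\boldsymbol\Pi(\omega+\zeta)$ conjugates $\mathbf A$ by a unitary matrix. It therefore leaves $\log\det(\mathbf I+\mathbf A)$ unchanged. Differentiating at $\zeta=0$ gives

$$
\int_{\mathbb T}\operatorname{tr}\big[\mathbf R(\boldsymbol\Phi(\omega)\otimes\boldsymbol\Pi'(\omega))\big]\,d\omega=0.
$$

Integration by parts equates the contribution of the jumps with that of the ramp:

$$
\sum_\alpha\operatorname{tr}\big[\mathbf R(\boldsymbol\Sigma_\alpha\otimes\boldsymbol\Pi(z_\alpha))\big]
=\frac1\eta\int_{1-\eta}^1\operatorname{tr}\big[\mathbf R(\boldsymbol\Sigma_S\otimes\boldsymbol\Pi(\omega))\big]\,d\omega. \tag{14}
$$

*Step 3: evaluating the ramp.* The matrix $\mathbf E=\mathbf I_L\otimes\mathbf a(\omega)$ is an isometry. The Schur complement inequality gives

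$$
\mathbf E^H\mathbf R\mathbf E\succeq(\mathbf I+\mathbf E^H\mathbf A\mathbf E)^{-1}.
$$

Moreover,

$$
\mathbf E^H\mathbf A\mathbf E=\int_{\mathbb T}\boldsymbol\Phi(\omega')\,T|\mathbf a(\omega)^H\mathbf a(\omega')|^2\,d\omega'
$$

is the Fejér mean of $\boldsymbol\Phi$ at $\omega$. The function $\boldsymbol\Phi$ has norm at most $B$ and is $(B/\eta)$-Lipschitz on the ramp. We can thus choose $T(\eta,B)$ so that $\mathbf E^H\mathbf A\mathbf E\preceq\boldsymbol\Phi(\omega)+\eta\mathbf I$ at all ramp points at least $\eta^2$ from its ends. The right side of (14) is then at least

$$
\frac1{1+\eta}\int_\eta^{1-\eta}\operatorname{tr}\big[\boldsymbol\Sigma_S(\mathbf I+x\boldsymbol\Sigma_S)^{-1}\big]\,dx.
$$

Over $[0,1]$, this integral equals $\log\det(\mathbf I+\boldsymbol\Sigma_S)$. Its integrand is at most $\operatorname{tr}\boldsymbol\Sigma_S\le(1+B)\log\det(\mathbf I+\boldsymbol\Sigma_S)$. Hence both sides of (14) are at least $(1-O(\eta))|S|C_{\rm Sh}$.

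*Step 4: finding a scatterer.* The left side of (14) is a sum of $|S|$ terms, one for each $l\in S$. So some $l$, in some class $\alpha$, satisfies

$$
(\boldsymbol\gamma_l\otimes\mathbf a(z_\alpha))^H\mathbf R(\boldsymbol\gamma_l\otimes\mathbf a(z_\alpha))\ge(1-O(\eta))C_{\rm Sh}.
$$

Take $k\in U\cap\alpha$ with $\omega_k=z_\alpha$. Since $\|\mathbf R\|\le1$, replacing $\boldsymbol\gamma_l$ by $\boldsymbol\gamma_k$ changes the left side by at most $2\sqrt B\,\eta/K$. Equations (9), (11) and (13) finish the proof. ∎

### D. Digit Decisions

For Theorem 1, process each block as follows, starting from $U=[K]$.

1. Select $k\in U$ maximizing $s_k(U)$, and set $\mathbf f=\mathbf W_U^{-1}\hat{\boldsymbol\beta}_k$.
2. Cancel the decoded scatterers and beamform:
$$
z_i=\mathbf f^H\Big(\mathbf Y_i-\sum_{l\notin U}e(\hat\theta_{il}(\hat g_{jl}))\hat{\boldsymbol\beta}_l\Big).
$$
3. Choose $\hat g_{jk}$ to maximize the score $\sum_i2\operatorname{Re}[z_ie(-\hat\theta_{ik}(g))]$ over the $P$ possible digits.
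4. Remove $k$ from $U$ and repeat.

The order and the beamformers depend only on the pilot.

## IV. Performance Analysis

### A. Many Scatterers

*Proof of Theorem 1(a).* Fix a small $\eta$ and take $T$ from Lemma 2. Choose

$$
n=K^{16},\quad D=K^{12},\quad
M_0=\lceil K\sqrt{\log K\log N}\rceil,\quad
b=\Big\lfloor\frac{M-M_0}{JT}\Big\rfloor.
$$

Let $P$ be a prime between $(K\log N)^{4/\eta^2}$ and twice that number.

Lemma 1 applies. We also have $M_0=o(M)$ by (11), and $\log P=o(\log N)$. Consequently $bTC_{\rm Sh}\ge(1+\varepsilon-o(1))\log P$. If $\eta$ is small enough in terms of $\varepsilon$ and $B$, Lemma 2 shows that each selected value $s=s_k(U)$ satisfies

$$
s\asymp1/K,\qquad(1-\eta)^2bs\ge(1+\eta)\log P. \tag{15}
$$

There are $O(K^4)$ integer vectors $\ell$ with $0<\|\ell\|_1\le4$. With probability tending to one, each $\ell\cdot u$ is at least $K^{-5}$ from the integers. Summing a geometric series then gives

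$$
|\mathbb E_\nu e(\nu\,\ell\cdot u)|\le K^{-7}\quad\text{for all these }\ell. \tag{16}
$$

Condition on a scene and a pilot satisfying (9), (15) and (16). To bound the probability of a first error, we analyze each decision with the true values substituted for all earlier digits. The $b$ summands of a score are then independent and identically distributed. Let $Z_h$ denote one summand for the candidate $g_{jk}+h$.

First ignore the phase errors in (10). Dropping the index $i$, we have

$$
z=\sum_l\kappa_le(\theta_l)+\mathbf f^H\mathbf w,
\qquad
Z_h=2\operatorname{Re}\big[z\,e(-\theta_k-ch/P)\big].
$$

Here $\kappa_l=\mathbf f^H\boldsymbol\beta_l$ for $l\in U$, and $\kappa_l=\mathbf f^H(\boldsymbol\beta_l-\hat{\boldsymbol\beta}_l)$ otherwise. By (9),

$$
|\kappa_l|=O(1/K),\qquad \kappa_k=s+o(s),\qquad
\|\mathbf f\|^2+\sum_l|\kappa_l|^2=\mathbf f^H\mathbf W_U\mathbf f+o(s)=s+o(s).
$$

Expand the moments and average over $\nu$ using (16). Since $\sum_l|\kappa_l|=O(1)$, the terms with $\ell\ne0$ contribute $O(K^{-7})$. Also $\mathbb E_ce(ch/P)=0$ for $h\not\equiv0\pmod P$. We obtain

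$$
\mathbb EZ_h=2s\,\mathbf 1\{h=0\}+o(s),\qquad
\mathbb EZ_h^2=2s+o(s),\qquad
\mathbb EZ_h^4=O(s^2),
$$

where the last bound uses $|Z_h|\le2|z|$. Restoring the errors in (10) changes $Z_h$ by $O(K^{-4})(1+|z|)$, which preserves these estimates.

The signal part of $z$ is bounded and its noise part is Gaussian, so $\mathbb E\exp(4|Z_h|)=O(1)$. Hölder's inequality gives $\mathbb E[|Z_h|^3\exp|Z_h|]=O(s^{3/2})$. By Taylor's formula, uniformly for $|\lambda|\le1$,

$$
\log\mathbb E\exp(\lambda Z_h)=2\lambda s\,\mathbf 1\{h=0\}+\lambda^2s+o(s). \tag{17}
$$

Compare every score with $2(1-\eta)bs$. Chernoff's bound with $\lambda=-\eta$ shows that the true score is at most this value with probability at most $\exp(-(\eta^2-o(1))bs)$. With $\lambda=1-\eta$, a given false score reaches it with probability at most $\exp(-((1-\eta)^2-o(1))bs)$.

By (15) and a union bound over the false digits, one decision fails with probability at most

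$$
2P^{-\eta^2/2}\le2(K\log N)^{-2}.
$$

There are $KJ\le K\log N$ decisions, so all are correct with probability tending to one. Finally, $n$, $P$, $J$ and $b$ are polynomially bounded in $M$. ∎

### B. A Fixed Number of Scatterers

When $K$ is fixed, the digits of all scatterers in a block can be searched jointly.

*Proof of Theorem 2(a).* We may assume $M=\lceil(1+\varepsilon)\log N/C_{\rm Ar}\rceil$. Put $R=C_{\rm Ar}/(1+\varepsilon/2)$ and $\delta=(C_{\rm Ar}-R)/4$. Use

$$
T=1,\qquad n=D=M,\qquad M_0=\lceil\sqrt M\rceil,\qquad b=\lceil A\log M\rceil,
$$

where $A$ is a large constant. Choose a prime $P\in[\exp(bR),2\exp(bR)]$. Then $M_0+Jb\le M$ for large $N$, and Lemma 1 applies.

In each block, choose among the $P^K$ digit vectors by least squares, using the pilot estimates. This takes polynomial time. The two design constants are $R$ and $A$. We first analyze this rule with exact parameters and show that the true digit vector wins by a margin $\delta b$.

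*Step 1: uniform smoothness.* The Gaussian form of $p$ gives

$$
|i_G(\theta,\mathbf y)|+\|\nabla_\theta i_G(\theta,\mathbf y)\|\le C(1+\|\mathbf y\|), \tag{18}
$$

with $C$ independent of $G$. Hence the functions

$$
\Psi_G(\theta,\xi)=\int p(\mathbf y|\theta)\exp\big(i_G(\theta+\xi,\mathbf y)\big)\,d\mathbf y,
\qquad
\psi_G(\xi)=\int_{\mathbb T^K}\Psi_G(\theta,\xi)\,d\theta
$$

are bounded and Lipschitz, uniformly in $G$. By the definition of $p_G$, the mean of $\psi_G$ over $G$ is one. Fejér approximation supplies a single integer $H$ such that every $\psi_G$ is uniformly within $\delta/4$ of a trigonometric polynomial with frequencies in $[-H,H]^K$.

*Step 2: classifying errors.* For an error $h\in(\mathbb Z/P\mathbb Z)^K\setminus\{0\}$, let $\Lambda$ be the lattice generated by

$$
\{\ell\in\mathbb Z^K\cap[-H,H]^K:\ \ell\cdot h\equiv0\pmod P\}.
$$

Let $G(h)\subseteq\mathbb T^K$ be the annihilator of $\Lambda$, and let $d$ be its dimension. These groups belong to a finite family independent of $P$.

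For large $P$, the lattice $\Lambda$ still has rank $K-d$ modulo $P$. Thus $d\ge1$, and at most $P^d$ errors share a given group.

Every point $ch/P$ lies in $G=G(h)$. For $\ell\in[-H,H]^K$, the means of $e(\ell\cdot\xi)$ over these points and over $G$ agree: both are one if $\ell\cdot h\equiv0$, and zero otherwise. Therefore

$$
\mathbb E_c\,\psi_G(ch/P)\le1+\delta/2. \tag{19}
$$

*Step 3: comparing likelihoods.* The vector $u$ is uniform. By Weyl's equidistribution theorem and compactness, the average of a function over $\theta_0+\nu u$, $0\le\nu<D$, tends in probability to its Haar mean. The convergence is uniform in $\theta_0$ and over any uniformly bounded, uniformly Lipschitz family.

Condition on a scene for which these errors tend to zero. From (8), (18) and (19),

$$
\mathbb E\,i_G(\theta_i,\mathbf Y_i)=I_G+o(1),
\qquad
\mathbb E\exp\big(i_G(\theta_i+c_ih/P,\mathbf Y_i)\big)\le\exp\delta.
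$$

We have $I_G\ge dR+4\delta$. By (18) and Bernstein's inequality, outside an event of probability $O(\exp(-c'b))$,

$$
\sum_ii_G(\theta_i,\mathbf Y_i)\ge b(dR+3\delta)
$$

for every group in the finite family. Here $c'>0$ does not depend on $A$. Markov's inequality and the count $P^d$ show that, outside an event of probability $O(\exp(-\delta b))$,

$$
\sum_ii_{G(h)}(\theta_i+c_ih/P,\mathbf Y_i)\le b(dR+2\delta)
\quad\text{for every }h\ne0.
$$

Since $c_ih/P\in G(h)$, the denominators $p_G$ cancel when we subtract these sums. The true squared residual is therefore smaller than every other one by at least $\delta b$.

*Step 4: estimated parameters.* By (9) and (10), all predicted responses change by $o(1)$. Outside another event of probability exponentially small in $b$, we have $\sum_i\|\mathbf Y_i\|=O(b)$. All squared residuals then change by $o(b)$, and the margin survives. For large $A$, a union bound covers the $J\le M$ blocks. ∎

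The infimum (3) reduces to three terms in the equal-amplitude setting used in the simulations of [1].

**Proposition 1.** Let $K\ge2$, and let the $\boldsymbol\gamma_k$ be collinear with equal norms. Then (3) is attained by $\mathbb T^K$, by the diagonal circle, or by $\{\theta:\sum_k\theta_k=0\}$.

*Proof.* Passing to the identity component cannot increase $I_G$, so we consider connected groups. The variables $\theta\bmod G$ and $\theta\bmod G'$ are conditionally independent given $\theta\bmod(G+G')$. Both are functions of $\theta$ modulo the identity component $G''$ of $G\cap G'$. The chain rule therefore gives

$$
I_{G+G'}+I_{G''}\le I_G+I_{G'}.
$$

It follows that the nonnegative function $f(G)=I_G-C_{\rm Ar}\dim G$ satisfies $f(G+G')\le f(G)+f(G')$.

The phases of the $\boldsymbol\gamma_k$ can be absorbed into $\theta$, so $f$ is invariant under coordinate permutations. The sum $G^*$ of all permuted copies of $G$ thus has $f(G^*)\le K!f(G)$. The three listed groups are the only nontrivial connected permutation-invariant ones. Letting $f(G)\to0$ proves the claim. ∎

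### C. A Fixed Number of Channels

*Proof of the lower bound in Theorem 3.* Put $J=M-K-q$, $P=\lfloor c_0\sigma^{-2L/K}\rfloor$ and $X=P^J$, with $c_0$ a small constant. Use the explicit array

$$
\{0,X,\dots,(K+q-1)X\}\ \cup\ \{1,P,\dots,P^{J-1}\}. \tag{20}
$$

Let $u$ and $v_j$ be as in (7), and put $\zeta_k=e(u_k)$.

*Step 1: the uniform part.* Apply forward-backward linear prediction to the first set in (20). In the absence of noise, a polynomial $Q$ of degree at most $K$ annihilates the data and their conjugate reversal exactly when

$$
\sum_kQ(\zeta_k)\big(\zeta_k^i\boldsymbol\gamma_k,\ \zeta_k^{\,i-K-q+1}\overline{\boldsymbol\gamma}_k\big)_{0\le i<q}=0.
$$

The $2Lq\ge K$ entries of the displayed vector are linearly independent real-analytic functions of $(u_k,\boldsymbol\gamma_k)$. The $K$ vectors are therefore linearly independent almost surely. Hence the solution space is spanned by $\prod_k(\zeta-\zeta_k)$.

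A simple singular vector, simple polynomial roots and a full-rank least squares solution all depend on the data in a locally Lipschitz way. The law of $(u,\boldsymbol\Gamma)$ does not depend on $\sigma$. We thus estimate $u$ and $\boldsymbol\Gamma$ with error $O_P(\sigma)$.

*Step 2: one element per digit.* At baseline $P^j$, select the digit vector whose predicted response is nearest to the observation. It suffices to show the following for every fixed $A$: if $c_0$ is small, then with probability arbitrarily close to one,

$$
\Big\|\sum_k\boldsymbol\gamma_ke(v_{jk})\big(e(h_k/P)-1\big)\Big\|>A\sigma \tag{21}
$$

for all nonzero integer vectors $h\in(-P/2,P/2]^K$.

By absolute continuity, we may take the entries of $\boldsymbol\Gamma$ to be independent standard complex Gaussians. For a given $h$, inequality (21) then fails with probability at most $C(A\sigma P/\|h\|)^{2L}$. If $K>2L$, the sum over $h$ is $O(A^{2L}\sigma^{2L}P^K)=O(A^{2L}c_0^K)$.

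If $K=2L$, the same bound holds for $\|h\|\ge c_1P$, with a constant depending on $c_1$. For smaller $h$, note that the $K$ vectors $\boldsymbol\gamma_ke(v_{jk})$ are independent Gaussians and almost surely form a real basis of $\mathbb C^L$. If $c_1,c_2$ are small, Taylor's formula shows, with probability close to one, that the left side of (21) is at least $c_2\|h\|/P\ge c_2\sigma/c_0$ for all these $h$. Choose $c_0$ last.

When all digits are correct, the elevation error is $O_P(\sigma)/P^J$. This gives the lower bound in (5). ∎

For four channels and a coherent double scatterer, (20) is the array $\{0,1,P,2P\}$. It achieves $N\asymp\sigma^{-2}$, and by Theorem 3 no four-element array achieves a higher order.

## V. Conclusion

For many randomly placed scatterers of comparable strength, with $K=N^{o(1)}$ and constant-order total SNR, a suitably designed sparse array needs asymptotically no more channels than arbitrary unit-gain linear sensors. Beamforming, digit search and cancellation reach this limit in polynomial time. We also obtained the sharp threshold for fixed layover, and high-SNR bounds within one element for few channels and at most $K/2$ snapshots.

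The results assume a calibrated array whose aperture may grow. They concern the ratio of scene extent to location error for random scenes, and give no guarantee for every scene or for prescribed sub-Rayleigh clusters. The polynomial running times have large degrees, and no experiments are reported. Three questions remain open here: the sharp constant when $K$ is a fixed power of $N$, whether coordinate subgroups always attain (3), and the exact exponent in (5) when $2L$ does not divide $K$.

## Appendix: Derivations of the Converse Bounds

It suffices to treat deterministic arrays, because the bounds below are uniform over arrays. We write $\mathbf Y$ for all the data.

### A. Proof of Theorem 1(b)

This is the multiple-access converse of [11], [12], adapted to continuous elevations. Let $S$ attain (2). Reveal $\boldsymbol\Gamma$ and the elevations outside $S$. By independence, the remaining signal at any sensor has covariance at most $\sigma^2\boldsymbol\Sigma_S$. The Gaussian maximum-entropy bound gives

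$$
I(t_S;\mathbf Y\mid t_{S^c})\le M\log\det(\mathbf I+\boldsymbol\Sigma_S)=M|S|C_{\rm Sh}.
$$

Success places each $t_k$, $k\in S$, within $1/N$ of one of the $K$ estimates. This set of values of $t_S$ has volume at most $(2K/N)^{|S|}$. Fano's inequality yields

$$
P_D\,|S|\log\frac N{2K}\le M|S|C_{\rm Sh}+\log2.
$$

Since $\log K=o(\log N)$, the claim follows. ∎

The next two proofs use a change of measure. Let $\mathbb Q$ keep the law of $t$ but replace the data density $p(\mathbf Y|t)$ by $Q(\mathbf Y|t)$. For every $\Lambda>0$,

$$
P_D\le\mathbb P\big(p(\mathbf Y|t)>\Lambda Q(\mathbf Y|t)\big)+\Lambda\,\mathbb Q(\text{success}). \tag{22}
$$

### B. Proof of Theorem 2(b)

By adding elements, assume $M=\lfloor(1-\varepsilon)\log N/C_{\rm Ar}\rfloor$. Choose a group $G$ of dimension $d\ge1$ and $\delta>0$ with $(1-\varepsilon)(I_G+\delta)<dC_{\rm Ar}$. Let $V\subseteq\mathbb R^K$ be the tangent space of $G$.

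Call an interval $[l,l+1)$, $l\in\mathbb Z$, *crowded* if it contains more than $\sqrt M$ baselines. There are at most $\sqrt M$ crowded intervals.

*Crowded baselines.* Specify $t$, and also $lt\bmod1$ for each crowded $l$, to precision $1/M$. This determines all their phases to precision $2/M$. Their joint noiseless response is therefore within $O(M^{-1/2})$ of a member of a fixed list of size at most $M^{K(\sqrt M+1)}$.

Let $Q_0$ be the uniform mixture of noise densities centered on this list. The log-likelihood ratio of the crowded observations against $Q_0$ is at most $K(\sqrt M+1)\log M+O_P(1)$.

*Other baselines.* Let $\mathcal M$ index the remaining elements. At most $\sqrt M$ of them lie in any interval $[l,l+1)$. For each nonzero $\ell\in\mathbb Z^K$,

$$
\mathbb E\Big|\frac1M\sum_{m\in\mathcal M}e(x_m\ell\cdot t)\Big|^2
\le\frac1{M^2}\sum_{m,m'\in\mathcal M}\min\{1,|x_m-x_{m'}|^{-1}\}
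=O\Big(\frac{\log M}{\sqrt M}\Big).
$$

The function $\theta\mapsto\mathbb E[i_G(\theta,\mathbf y)\mid\theta]$ is continuous with mean $I_G$. Approximate it by trigonometric polynomials. Given $t$, the noise terms are independent, and (18) bounds the variances. It follows that

$$
\sum_{m\in\mathcal M}i_G(x_mt,\mathbf y_m)=|\mathcal M|I_G+o_P(M).
$$

*Conclusion.* Apply (22) with

$$
Q=Q_0\prod_{m\in\mathcal M}p_G(\mathbf y_m|x_mt),
\qquad
\Lambda=\exp(M(I_G+\delta)).
$$

The first term tends to zero. The density $Q$ depends on $t$ only through its projection onto $V^\perp$. On each affine plane parallel to $V$, the elevations for which a given estimate succeeds have $d$-dimensional volume $O(N^{-d})$. Fubini's theorem gives $\mathbb Q(\text{success})=O(N^{-d})$. The second term also tends to zero, by the choice of $G$ and $\delta$. ∎

### C. Proof of the Upper Bound in Theorem 3

By absolute continuity, success probability at least $p_0$ under the given prior implies success probability at least some fixed $p_1>0$ under the standard complex Gaussian prior. We work with that prior and with $\sigma\le1$.

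Put $\mathbf v(t)=(e(x_mt))_{m\le M}$. Given the elevations, the $L$ snapshots are independent Gaussian vectors with covariance

$$
\mathbf S_t=\sigma^2\mathbf I+\sum_k\mathbf v(t_k)\mathbf v(t_k)^H.
$$

Let $Q$ be the same Gaussian model with covariance $\bar{\mathbf S}=\mathbb E\mathbf S_t$. The quadratic form in the exponent of $Q$ has mean $LM$ under $\mathbb P$. Hence

$$
p(\mathbf Y|t)/Q(\mathbf Y)\le O_P(1)\,(\det\bar{\mathbf S}/\det\mathbf S_t)^L. \tag{23}
$$

Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $\mathbb E[\mathbf v\mathbf v^H]$. They lie in $[0,M]$. Write $E_j$ for their $j$th elementary symmetric polynomial. The Cauchy–Binet formula gives

$$
\mathbb E\det\mathbf S_t=\sum_{j=0}^K\binom Kj j!\,E_j\,\sigma^{2(M-j)}
\ge\sigma^{2(M-K)}\prod_{i\le K}(\lambda_i+\sigma^2)
\ge c\,\sigma^{2(M-K)}\det\bar{\mathbf S}.
$$

We use the following form of the Turán–Nazarov inequality [26]. If $f\not\equiv0$ is a sum of at most $m\ge2$ exponentials with real frequencies, then

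$$
\big|\{x\in[0,1]:|f(x)|\le\epsilon\sup_{[0,1]}|f|\}\big|\le C\epsilon^{1/(m-1)},
$$

where $C$ is an absolute constant.

In each variable $t_k$, the function $\det\mathbf S_t$ is a sum of at most $M^2$ exponentials. Start at its maximizer on $[0,1]^K$ and replace the coordinates by random ones, one at a time. The inequality shows that $\sup_t\det\mathbf S_t/\det\mathbf S_t=O_P(1)$, uniformly over arrays.

The right side of (23) is therefore $O_P(\sigma^{-2L(M-K)})$. Under $\mathbb Q$, the data are independent of $t$, so success has probability at most $K!(2/N)^K$. For a large enough constant $C$, inequality (22) gives

$$
p_1\le p_1/2+C\sigma^{-2L(M-K)}K!(2/N)^K.
$$

This is the upper bound in (5). ∎
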